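# A second-order extremum principle with asymptotically invariant subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a minimization problem with finitely many equality and inequality constraints and an inclusion into a closed, possibly nonconvex, set. No constraint qualification is imposed. The extremum principle of Arutyunov and Pereira bounds the index of the Hessian of the Lagrangian on a subspace whose translations preserve the whole set. We prove the principle, with a curvature term in the Hessian, under a local condition of asymptotic invariance that involves only first-order normals.

There are two consequences in finite dimensions. First, the index bound holds along a $C^2$ submanifold of the set if the tangential components of unit normals are of smaller order than the square root of the distance to the submanifold. The exponent $1/2$ is sharp. Second, every closed semialgebraic set, and more generally every closed set definable in an o-minimal structure, has a finite partition into manifolds along which the entire principle holds. The partition does not depend on the objective or on the other constraints.

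## 1. Problem statement

Let $X$ be a real vector space, $C\subset X$, $f:X\to\mathbb R$, and $F=(F_1,F_2):X\to\mathbb R^{k_1}\times\mathbb R^{k_2}=\mathbb R^k$. The problem is

$$
(P)\qquad f(x)\to\min,\qquad x\in C,\quad F_1(x)\le 0,\quad F_2(x)=0 .
$$

Arutyunov and Pereira [5] obtained second-order necessary conditions for $(P)$ in terms of an *invariant linear subspace* (ILS), that is, a subspace $I$ with $C+I\subset C$. Many sets, including all bounded sets and all pointed convex cones, have no ILS except $\{0\}$, and then the index condition of [5] is void. Our purpose is to replace exact invariance by a much weaker local property.

Fix a feasible point $x_0$ and discard the inactive inequalities, so that $F(x_0)=0$. Let $\mathcal M$ be the family of finite-dimensional subspaces containing $x_0$. As in [5], closedness and local minimality refer to the finite topology, so they pass to every $M\in\mathcal M$.

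We assume that $C$ is closed. We also assume that the restriction of $G=(f,F)$ to each $M\in\mathcal M$ is of class $C^1$ near $x_0$, and that its derivative is differentiable at $x_0$. Second derivatives at other points are not needed.

Let $N^M(x,C)$ be Mordukhovich's normal cone to $C\cap M$ in $M$. It consists of the limits of proximal normals at points tending to $x$. These cones lie in different spaces. Following Ioffe [12], we combine them by an upper limit:

$$
N(x_0,C)=\bigcap_{M\in\mathcal M}\operatorname{cl}\bigcup_{M'\in\mathcal M,\ M'\supset M}\{x^*\in X^*: x^*|_{M'}\in N^{M'}(x_0,C)\}.
$$

Here $X^*$ is the algebraic dual with pointwise convergence. This is Mordukhovich's cone when $\dim X<\infty$, and the cone of convex analysis when $C$ is convex. In [5] a union of the cones $N^M$ is written instead. In infinite dimensions, our comparisons with [5] are made with the cone just defined.

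We write $w\in O^2_C(x_0,h)$ if some $M\in\mathcal M$ contains points

$$
x_n=x_0+\varepsilon_nh+\tfrac12\varepsilon_n^2w+o(\varepsilon_n^2)\in C,\qquad \varepsilon_n\downarrow0. \tag{1}
$$

The contingent cone $T_C(x_0)$ is defined in the same way, with $x_n=x_0+\varepsilon_nh+o(\varepsilon_n)$.

**Definition 1.1.** Let $I\subset X$ be a subspace, $B:I\times I\to X$ a bilinear mapping, and $h\in X$.

If $\dim X<\infty$, the pair $(I,B)$ is *asymptotically invariant along $h$* when $B$ has a bilinear extension to $(I+\mathbb Rh)\times I$ such that

$$
\langle v_n,\ \xi+\varepsilon_nB[h+u_n,\xi]\rangle=o(\varepsilon_n)\qquad\forall\,\xi\in I, \tag{2}
$$

whenever $\varepsilon_n\downarrow0$, the vectors $u_n\in I$ are bounded, $x_n=x_0+\varepsilon_n(h+u_n)+O(\varepsilon_n^2)\in C$, and the normals $v_n\in N(x_n,C)$ are bounded.

For general $X$, we require that for each finite-dimensional $J\subset I$ the pair $(J,B|_{J\times J})$ have this property relative to $C\cap M$, for all sufficiently large $M\in\mathcal M$.

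Normals annihilate an ILS. Hence an ILS, with $B=0$, is asymptotically invariant along every $h$.

## 2. Main results

Introduce the critical cone

$$
\mathcal K=\{h\in T_C(x_0): f'(x_0)h\le0,\ F_1'(x_0)h\le0,\ F_2'(x_0)h=0\}
$$

and the Lagrangian $\mathcal L(x,\lambda)=\langle\lambda,G(x)\rangle$, where $\lambda=(\lambda_0,\lambda_1,\lambda_2)$. Let $\Lambda$ be the set of all $\lambda$ with

$$
-\mathcal L_x(x_0,\lambda)\in N(x_0,C),\qquad \lambda_0\ge0,\quad\lambda_1\ge0,\quad|\lambda|=1 .
$$

For a pair $(I,B)$ put

$$
q_\lambda(\xi)=\mathcal L_{xx}(x_0,\lambda)[\xi,\xi]+\langle \mathcal L_x(x_0,\lambda),B[\xi,\xi]\rangle,\qquad\xi\in I .
$$

Let $k_I=k$ if $F'(x_0)I=\mathbb R^k$, and $k_I=k-1$ otherwise. Define $\Lambda(x_0,I,B)$ as the set of those $\lambda\in\Lambda$ that admit a subspace $\Pi$ with

$$
\Pi\subset I\cap\operatorname{Ker}F'(x_0),\qquad \operatorname{codim}_I\Pi\le k_I,\qquad q_\lambda\ge0\ \text{ on }\Pi. \tag{3}
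$$

**Theorem 2.1 (Extremum principle).** *Let $x_0$ be a local minimizer of $(P)$, let $h\in\mathcal K$, and let $(I,B)$ be asymptotically invariant along $h$. Then for every $w\in O^2_C(x_0,h)$ there is $\lambda\in\Lambda(x_0,I,B)$ such that*

$$
\mathcal L_{xx}(x_0,\lambda)[h,h]+\langle\mathcal L_x(x_0,\lambda),w\rangle\ge0. \tag{4}
$$

*Moreover, for every nonempty convex set $\mathcal T\subset O^2_C(x_0,h)$,*

$$
\max_{\lambda\in\operatorname{conv}\Lambda(x_0,I,B)}\Big(\mathcal L_{xx}(x_0,\lambda)[h,h]-\sigma\big(-\mathcal L_x(x_0,\lambda),\mathcal T\big)\Big)\ge0, \tag{5}
$$

*where $\sigma(\cdot,\mathcal T)$ is the support function. In particular, taking $h=w=0$, asymptotic invariance along $0$ implies $\Lambda(x_0,I,B)\ne\emptyset$.*

The next two theorems supply asymptotically invariant pairs. Let $X$ be Euclidean and let $S\subset C$ be a $C^2$ submanifold through $x_0$, with tangent space $T=T_{x_0}S$. Near $x_0$ it is parametrized by

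$$
\gamma(u)=x_0+u+g(u),\qquad u\in T,\quad g(u)\in T^\perp,\quad g(0)=0,\quad g'(0)=0.
$$

Let $B_S=g''(0)$ be its second fundamental form. For the pair $(T,B_S)$, the form $q_\lambda$ is the Riemannian Hessian of $\mathcal L(\cdot,\lambda)|_S$ at $x_0$.

For $x\in C$ near $x_0$, let $\pi(x)$ be the nearest point of $S$, and put

$$
\Delta(x)=\max\{\langle v,\tau\rangle: v\in N(x,C),\ \tau\in T_{\pi(x)}S,\ |v|\le1,\ |\tau|\le1\}.
$$

**Theorem 2.2.** *(a) Suppose that*

$$
\Delta(x)=o\big(\operatorname{dist}(x,S)^{1/2}\big)\qquad\text{as }x\to x_0,\ x\in C. \tag{6}
$$

*Then $(T,B_S)$ is asymptotically invariant along every $h\in T$. Hence $\Lambda(x_0,T,B_S)\neq\emptyset$ if $x_0$ is a local minimizer of $(P)$.*

*(b) In (6), $o$ cannot be replaced by $O$. For every $m\ge1$ there is a problem with $k=1$, linear $f,F$, semialgebraic $C,S$ and a minimizer $x_0$, such that $\Delta(x)=O(\operatorname{dist}(x,S)^{1/2})$ and every $q_\lambda$, $\lambda\in\Lambda$, has $m$ negative eigenvalues on $T\cap\operatorname{Ker}F'(x_0)$.*

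**Theorem 2.3.** *Let $X$ be Euclidean and let $C$ be closed and definable in an o-minimal structure on the real field, for instance semialgebraic. Then $C$ has a finite partition into definable $C^2$ manifolds $S$ with the following properties.*

1. *Each $S$ is invariant under translations by every ILS of $C$.*
2. *At every $x_0\in S$, the pair $(T_{x_0}S,B_S)$ is asymptotically invariant along every $h\in X$.*

*Thus, whenever $x_0\in S$ is a local minimizer of a problem $(P)$, Theorem 2.1 applies to this pair and to all $h\in\mathcal K$. The mappings $f$ and $F$ need not be definable.*

**Remark 1.** If $I$ is an ILS and $B=0$, Theorem 2.1 gives the extremum principle of [5], where (4) occurs as a step of the proof. Index conditions at abnormal points were developed by Arutyunov [3] and by Agrachev and Sarychev [2]. The passage from $k$ to $k-1$ in the abnormal case goes back to Arutyunov and Karamzin (see [4, 6]), and we make no claim to that idea. What is new here is that these conditions survive when no translation, and even no local $C^1$ flow moving $x_0$, preserves $C$. The conditions of Gfrerer, Ye and Zhou [11] for nonconvex sets are of a different kind: they assume directional metric subregularity and contain no index bound.

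**Remark 2.** In Theorem 2.3, $B_S$ vanishes on every ILS $I$. Intersecting $\Pi$ with $I$ shows that each multiplier in $\Lambda(x_0,T_{x_0}S,B_S)$ satisfies the index condition of [5]. So no information is lost by passing from an ILS to the partition.

**Remark 3.** Condition (6) is weaker than the Verdier-type estimate $\Delta(x)=O(\operatorname{dist}(x,S))$. That estimate was used to study subgradient methods in [7, 9], following the use of Whitney stratifications in [8].

**Example.** We adapt Whitney's family of lines with varying cross-ratio. In $\mathbb R^4$, with coordinates $(u_1,u_2,y_1,y_2)$, let $C$ be the union of $\{y_2=0,\ y_1\ge0\}$ and the four hypersurfaces

$$
y_2=c\,y_1,\qquad c=1,\ -1,\ 2+u_1,\ 3+u_2 .
$$

Take $x_0=0$, $f=y_1$, $F=F_2=y_2-u_1u_2$ and $S=\{y=0\}$.

Near $0$, the normals to $C$ are the multiples of $(-y_1\nabla c,-c,1)$, where $c$ is the slope of a sheet through the point, the slope $0$ included. Hence $\Delta(x)\le\operatorname{dist}(x,S)$, and every multiplier has $\lambda_2\ne0$. Here $k_T=0$, while $q_\lambda(\xi)=-2\lambda_2\xi_1\xi_2$ is indefinite. By Theorem 2.2, the origin is not a local minimizer.

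Restricting the problem to $S$ does not reveal this, because $f|_S=0$. The principle of [5] with $I=\{0\}$ does not reveal it either, because $\pm(0,1)\in\Lambda$ and so $0\in\operatorname{conv}\Lambda$.

Nor does any $C^1$ change of coordinates produce a nonzero ILS, even locally. Such an ILS would give local diffeomorphisms preserving $C$, arbitrarily $C^1$-close to the identity, and moving $0$. They preserve the singular locus $S$, so $0$ goes to some $(u,0)$. The linear map induced on the $y$-plane fixes the slopes $0,1,-1$, and is therefore scalar. It also takes the slopes $2,3$ to $2+u_1,3+u_2$. Thus $u=0$, a contradiction.

## 3. Proof of the extremum principle

The penalty method of [5] differentiates twice along lines that lie in $C$ and pass through the penalized minimizers. Condition (2) provides no such lines or curves, and it controls $C$ only at certain scales. We therefore optimize over sequences of points and scales at which this control is available. The rank-increasing argument in Stage I is inspired by the induction used to find regular zeros of quadratic mappings [1, Ch. 20].

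We begin with five lemmas. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. The first lemma is standard (compare [3, Ch. 1]).

**Lemma 3.1.** *A quadratic form has index at most $m$ if and only if it is nonnegative on a subspace of codimension at most $m$. This property is preserved by pointwise limits of nets of forms.*

*Proof.* If the index is finite, take a negative definite subspace of maximal dimension. Its orthogonal complement with respect to the form is a direct complement, and the form is nonnegative there. The converse follows by counting dimensions. Finally, pointwise convergence of forms is uniform on the unit sphere of each finite-dimensional subspace. ∎

Thus (3) says that $q_\lambda$ has index at most $k_I-\dim F'(x_0)I$ on $I\cap\operatorname{Ker}F'(x_0)$. In particular, $\Lambda(x_0,I,B)$ is compact.

Until the end of Stage II we work in the following **linear case**: $X$ is Euclidean, $x_0=0$, $k_1=0$, the mappings $f$ and $F$ are linear, and $FI\ne\mathbb R^k$. We write $\lambda=(\lambda_0,\eta)$ and $\Lambda_*=\Lambda(0,I,B)$.

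We use the following standard facts [14, Ch. 6]: the graph of $N(\cdot,C)$ is closed, Fermat's rule holds with this cone, and the cone obeys the usual rules for products and for $C^1$ changes of coordinates.

Extend the mapping $B$ of Definition 1.1 bilinearly to $X\times I$. Define $V(x):I\to X$ and the *boxes* $P(x,r,R)$ by

$$
V(x)\xi=\xi+B[x,\xi],
$$

$$
P(x,r,R)=\{x+rV(x)\xi+r^2y:\ \xi\in I,\ y\in X,\ |\xi|\le R,\ |y|\le R\}.
$$

A *frame* is a sequence $(x_n,r_n)\to(0,0)$, with $x_n\in C$ and $r_n>0$, such that for every $R$

$$
\sup\{|V(z)^*v|:\ z\in C\cap P(x_n,r_n,R),\ v\in N(z,C),\ |v|\le1\}=o(r_n). \tag{7}
$$

It has *value* $b$ if $Fx_n/r_n^2\to b$. It is *free* if, for every $R$ and all large $n$, the mapping $F$ has no zero in $C\cap P(x_n,r_n,R)$.

Passing to a subsequence preserves frames and free frames. So do the following three operations.

* **Rescaling.** Multiply all $r_n$ by a constant $t>0$. This divides the value by $t^2$.
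* **Diagonalization.** Given a sequence of frames, take from the $i$-th one a term $(x,r)$ such that $|x|+r\le1/i$ and the supremum in (7), with $R=i$, is at most $r/i$. For free frames, require also that $F$ have no zero in $C\cap P(x,r,i)$. Finitely many limits attached to the $i$-th frame, such as its value, can be approximated as well as we wish by the same choice.
* **Shifting.** A *shift with data* $(\xi,y)\in I\times X$ replaces $x_n$, possibly along a subsequence, by
$$
x_n'=x_n+r_nV(x_n)\xi_n+r_n^2y_n\in C,\qquad I\ni\xi_n\to\xi,\quad y_n\to y. \tag{8}
$$
Since $V(x'_n)-V(x_n)=O(r_n)$, we have $P(x_n',r_n,R)\subset P(x_n,r_n,R')$ with $R'$ independent of $n$.

The next lemma is a quantitative form of Bony's argument for flow invariance.

**Lemma 3.2.** *For any frame and any sequence $\xi_n\to\xi$ in $I$, there is a shift (8) with these $\xi_n$ and with $y=\frac12B[\xi,\xi]$.*

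*Proof.* For $0\le\tau\le1$ let

$$
z_n(\tau)=x_n+\tau r_nV(x_n)\xi_n+\tfrac12\tau^2r_n^2B[\xi,\xi],\qquad \rho_n(\tau)=\operatorname{dist}(z_n(\tau),C).
$$

The function $\rho_n$ is Lipschitz and $\rho_n(0)=0$. Consider a point $\tau\in(0,1)$ at which it is differentiable and $\rho_n(\tau)\le r_n^2$.

If $\rho_n(\tau)=0$, then $\dot\rho_n(\tau)=0$. Otherwise let $z\in C$ be nearest to $z_n(\tau)$. Then $\dot\rho_n(\tau)=\langle v,\dot z_n(\tau)\rangle$, where $v=(z_n(\tau)-z)/\rho_n(\tau)$ is a unit vector in $N(z,C)$. The point $z$ lies in $P(x_n,r_n,R)$ for a fixed $R$, and $z-x_n=\tau r_n\xi+o(r_n)$. Therefore

$$
\dot z_n(\tau)=r_nV(z)\xi_n+o(r_n^2).
$$

By (7), $\dot\rho_n(\tau)=o(r_n^2)$ uniformly over such $\tau$. For large $n$, then, $\rho_n$ never reaches $r_n^2$, and $\rho_n(1)=o(r_n^2)$. Take $x_n'\in C$ nearest to $z_n(1)$. ∎

**Lemma 3.3.** *Fix a frame, and let $\varphi$ be a $C^1$ function near $0\in X$. Suppose that $\varphi(y)\ge\varphi(0)$ for all small $y$ that arise from shifts with $\xi_n\equiv0$. Then $-\varphi'(0)\in N(0,C)$.*

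*Proof.* Let $y_n$ minimize $\varphi(y)+|y|^2$ over those $y$ in a small closed ball for which $x_n+r_n^2y\in C$. Every cluster point $y$ satisfies $\varphi(y)+|y|^2\le\varphi(0)\le\varphi(y)$. Hence $y_n\to0$. For large $n$, Fermat's rule gives $-\varphi'(y_n)-2y_n\in N(x_n+r_n^2y_n,C)$. Pass to the limit. ∎

Let $d_1(x)\ge d_2(x)\ge\dots$ be the singular values of $FV(x):I\to\mathbb R^k$, continued by zeros, and let $d_0=\infty$. Along a subsequence of any frame there is $j$ such that $d_j(x_n)/r_n\to\infty$ while $d_{j+1}(x_n)/r_n$ is bounded. Split the singular value decomposition as

$$
FV(x_n)/r_n=A_n+E_n,
$$

where $A_n$ carries the $j$ largest singular values. Along a further subsequence,

$$
\operatorname{Ker}A_n\to U,\qquad \operatorname{Im}A_n\to Y,\qquad E_n\to E.
$$

We call such a frame *reduced, of rank $j$*. We have $\operatorname{codim}_IU=\dim Y=j$. Also $U\subset I\cap\operatorname{Ker}F$, since $FV(x_n)$ has norm $O(r_n)$ on $\operatorname{Ker}A_n$ and tends to $F|_I$. Define

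$$
\kappa(\xi)=\big\|\operatorname{pr}_{Y^\perp}\big(E+FB[\xi,\cdot]\big)\big|_U\big\|,\qquad\xi\in I.
$$

This function is convex, being the operator norm of an affine function of $\xi$.

**Lemma 3.4.** *Consider a reduced frame of rank $j$ and value $b$.*

*(a) For any $\xi\in U$ and $z\in Y$ there is a shift with data $(\xi,\frac12B[\xi,\xi])$ and value $b+z+E\xi+\frac12FB[\xi,\xi]$.*

*(b) Every shift with data $(\xi,y)$ satisfies $d_j(x_n')/r_n\to\infty$ and $d_{j+1}(x_n')/r_n\to\kappa(\xi)$.*

*Proof.* (a) Choose $\xi_n'\in\operatorname{Ker}A_n$ with $\xi_n'\to\xi$. The nonzero singular values of $A_n$ tend to infinity, so there are $\zeta_n\to0$ with $A_n\zeta_n\to z$. Apply Lemma 3.2 to $\xi_n=\xi_n'+\zeta_n$, and use

$$
Fx_n'/r_n^2=Fx_n/r_n^2+(A_n+E_n)\xi_n+Fy_n.
$$

(b) We have $FV(x_n')/r_n=A_n+E_n+FB[\xi,\cdot]+o(1)$. In the singular bases of $FV(x_n)$ this operator has the form

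$$
\begin{pmatrix}A_n'&O(1)\\ O(1)&E_n'\end{pmatrix},
$$

where $A_n'$ is $j\times j$, $\|(A'_n)^{-1}\|\to0$, and $\|E_n'\|\to\kappa(\xi)$. Block elimination turns it into $\operatorname{diag}(A_n',E_n'+o(1))$. The eliminating matrices tend to the identity, so they change singular values only by factors tending to $1$. ∎

We need a homogeneous barrier. For a unit vector $e\in\mathbb R^k$ and $0<\theta<1$, put

$$
\Omega=\{b:|b|=1,\ |b-e|\le\theta\},\qquad \omega(b)=1-\theta^{-2}|b-e|^2 .
$$

On the open cone $\Gamma=\{b\ne0:\omega(b/|b|)>0\}$ define

$$
\psi(b)=\frac{|b|}{\omega(b/|b|)}.
$$

Set $\psi(0)=0$, and $\psi=+\infty$ elsewhere. The function $\psi$ is nonnegative, lower semicontinuous, positively homogeneous of degree one, and smooth on $\Gamma$. By Euler's identity, $\langle\psi'(b),b\rangle=\psi(b)\ge|b|$. Hence

$$
|\psi'(b)|\ge1,\qquad \langle\psi'(b),e\rangle\ge1-\theta|\psi'(b)|\qquad(b\in\Gamma). \tag{9}
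$$

**Lemma 3.5.** *Let a frame have value $b\in\Gamma$. Let $\mu>0$, $\delta\ge0$ and $p\in X^*$. Let $c:I\to\mathbb R$ be such that $c+\delta|\cdot|^2$ is convex and $c(0)=\mu\psi(b)$. Suppose that*

$$
\mu\psi(b')+py\ge c(\xi) \tag{10}
$$

*for every shift with data $(\xi,y)$ and value $b'\in\Gamma$. Put $\eta=\mu\psi'(b)$. Then $-(p+F^*\eta)\in N(0,C)$, and*

$$
\langle p+F^*\eta,B[\xi,\xi]\rangle\ge-2\delta|\xi|^2
$$

*on a subspace $\Pi\subset I\cap\operatorname{Ker}F$ with $\operatorname{codim}_I\Pi\le k-1$.*

*Proof.* The first assertion is Lemma 3.3 for $\varphi(y)=\mu\psi(b+Fy)+py$.

For the second, pass to a reduced frame, of rank $j$. Lemma 3.4(a) with $\xi=0$, together with (10), gives $\psi(b+z)\ge\psi(b)$ for small $z\in Y$. So $\eta\perp Y$. As $\langle\eta,b\rangle>0$, we get $b\notin Y$. Consequently

$$
\Pi=\{\xi\in U:E\xi\in Y+\mathbb Rb\}
$$

has codimension at most $j+(k-j-1)=k-1$ in $I$.

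Let $\xi\in\Pi$, say $E\xi=\alpha b-z$ with $z\in Y$. For small $\tau$, apply Lemma 3.4(a) to $\tau\xi$ and $\tau z$. The resulting value is $(1+\alpha\tau)b+\frac12\tau^2FB[\xi,\xi]$. By the homogeneity of $\psi$, inequality (10) becomes

$$
(1+\alpha\tau)c(0)+\tfrac12\tau^2\langle p+F^*\eta,B[\xi,\xi]\rangle+o(\tau^2)\ge c(\tau\xi).
$$

Add the inequalities for $\tau$ and $-\tau$, and use $c(\tau\xi)+c(-\tau\xi)\ge2c(0)-2\delta\tau^2|\xi|^2$. Dividing by $\tau^2$ and letting $\tau\to0$ finishes the proof. ∎

**Proof of Theorem 2.1.** There are four stages. Stage I extracts a multiplier from a free frame, and Stage II proves (4) in the linear case. Stage III treats all finite-dimensional problems. Stage IV removes the restriction on the dimension and proves (5).

**STAGE I.** *If a free frame has value $b$ with $|b|=1$, then there is $(0,\eta)\in\Lambda_*$ with $\langle\eta,b\rangle\ge0$.*

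Fix $\alpha\in(0,1)$. Among the reduced free frames whose value is a unit vector at distance less than $\alpha$ from $b$, choose one of the largest rank $j$. Call its value $e$. Take $0<\theta<\alpha-|e-b|$ and the corresponding barrier.

It suffices to find $(0,\eta)\in\Lambda_*$ with $\langle\eta,e\rangle\ge-\theta$. Indeed, then $\langle\eta,b\rangle\ge-\alpha$, and we can let $\alpha\to0$ because $\Lambda_*$ is compact.

Let $\Sigma$ be the set of pairs $(b',s)\in\Omega\times[0,\infty)$ realized by free frames with value $b'$ and

$$
d_j(x_n)/r_n\to\infty,\qquad d_{j+1}(x_n)/r_n\to s.
$$

This set is nonempty, and it is closed by diagonalization. If it were unbounded, diagonalization would give a reduced free frame with value in $\Omega$ and rank greater than $j$. So $\Sigma$ is compact. Put

$$
\mu=\max_{(b',s)\in\Sigma}s^2\omega(b').
$$

Take any reduced frame realizing a point of $\Sigma$, and any of its shifts with data $(\xi,y)$ and value $b'\in\Gamma$. By Lemma 3.4(b), after rescaling this shift realizes the pair $(b'/|b'|,\ \kappa(\xi)|b'|^{-1/2})$. Therefore

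$$
\kappa(\xi)^2\le\mu\psi(b'). \tag{11}
$$

*Suppose that $\mu>0$.* A reduced frame realizing the maximum has its value in $\Gamma$, and (11) is an equality for its trivial shift. Apply Lemma 3.5 with $p=0$, $\delta=0$ and $c=\kappa^2$. In view of (9), normalizing $\eta$ gives the required multiplier.

*Suppose that $\mu=0$.* Use the chosen frame of value $e$. By (11) and Lemma 3.4(a), $\kappa(\xi)=0$ for all small $\xi\in U$. Hence

$$
FB[\xi,\xi]\in Y\qquad\forall\,\xi\in U. \tag{12}
$$

Fix $\varepsilon>0$ and minimize

$$
\psi(Fx)/r_n^2+\varepsilon^2(|\xi|^2+|y|^2)
$$

over all $(\xi,y)\in I\times X$ such that $x=x_n+r_nV(x_n)\xi+r_n^2y\in C$. The function is lower semicontinuous and coercive, and its value at $(0,0)$ tends to $\psi(e)=1$. So for large $n$ there is a minimizer $(\xi_n,y_n)$, and $|\xi_n|,|y_n|\le2/\varepsilon$.

Let $x_n'$ be the corresponding point. Since the frame is free, $Fx_n'\ne0$ for large $n$. Thus $Fx_n'\in\Gamma$, and we can put $\eta_n=\psi'(Fx_n')$. Varying $y$ gives

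$$
v_n:=-F^*\eta_n-2\varepsilon^2y_n\in N(x_n',C).
$$

The variations $(\zeta,-V(x_n)\zeta/r_n)$, $\zeta\in I$, leave $x$ unchanged. They give $V(x_n)^*y_n=r_n\xi_n$.

Now $|\eta_n|\ge1$, so $|v_n|=O(|\eta_n|)$. By (7) and the estimate $V(x_n')-V(x_n)=O(r_n)$,

$$
V(x_n)^*F^*\eta_n=-V(x_n)^*v_n-2\varepsilon^2r_n\xi_n=O(r_n|\eta_n|).
$$

Hence $A_n^*\eta_n/|\eta_n|$ is bounded, and every cluster point $\eta^\varepsilon$ of $\eta_n/|\eta_n|$ is orthogonal to $Y$. In addition,

$$
\operatorname{dist}(-F^*\eta^\varepsilon,N(0,C))\le4\varepsilon,\qquad\langle\eta^\varepsilon,e\rangle\ge-\theta.
$$

Letting $\varepsilon\to0$, we obtain a unit vector $\eta\perp Y$ with $-F^*\eta\in N(0,C)$ and $\langle\eta,e\rangle\ge-\theta$. In particular $j=\dim Y\le k-1$. By (12), condition (3) holds with $\Pi=U$. This completes Stage I.

**STAGE II.** *Assertion (4) holds in the linear case when $fh=0$.*

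Take the points (1) and $r_n=\varepsilon_n$. The points of the corresponding boxes have the form $\varepsilon_n(h+u_n)+O(\varepsilon_n^2)$ with bounded $u_n\in I$. So (2) shows that $(x_n,r_n)$ is a frame. Its value is $b=Fw/2$, and $fx_n/r_n^2\to a=fw/2$. We seek $(\lambda_0,\eta)\in\Lambda_*$ with

$$
\lambda_0a+\langle\eta,b\rangle\ge0. \tag{13}
$$

Put $I_0=I\cap\operatorname{Ker}F$. Call a shift *simple* if $\xi_n\equiv\xi\in I_0$ and $f\xi\le0$. The value of a simple shift of our frame is $b+F(B[h,\xi]+y)$.

Suppose first that all simple shifts with sufficiently small data have values in $FI$. By Lemma 3.2,

$$
b+FB[h,\xi]+\tfrac12FB[\xi,\xi]\in FI
$$

for all small $\xi\in I_0$ with $f\xi\le0$. This is a polynomial relation on a set with nonempty interior in $I_0$. Hence $b\in FI$, and $FB[\xi,\xi]\in FI$ on $I_0$. Take any unit vector $\eta\perp FI$. Lemma 3.3 with $\varphi(y)=\langle\eta,Fy\rangle$ gives $-F^*\eta\in N(0,C)$. So $(0,\eta)\in\Lambda_*$, with $\Pi=I_0$, and (13) holds.

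From now on, we may assume that there are simple shifts with arbitrarily small data and values outside $FI$.

*Case 1: $f$ does not vanish on $I_0$.* Follow such a shift by a second, sufficiently small one from Lemma 3.2, with $\xi_n\equiv\xi'\in I_0$ and $f\xi'<0$. This gives frames with nonzero values arbitrarily near $b$ and with $\lim fx_n/r_n<0$. Fix one of them and rescale it to a unit value $e$. As $\Lambda_*$ is compact, it is enough to find $(0,\eta)\in\Lambda_*$ with $\langle\eta,e\rangle\ge0$.

If some free frame has value $e$, Stage I applies. Otherwise, by diagonalization, for all small $\theta$

$$
\text{no free frame has its value in }\Omega. \tag{14}
$$

Let $\Sigma$ now be the set of pairs $(b',s)\in\Omega\times[0,\infty)$ realized by frames with value $b'$ and $-fx_n/r_n\to s$. It is closed. If it were unbounded, there would be a frame with value in $\Omega$ and $fx_n/r_n\to-\infty$. For each $R$, the function $f$ would eventually be negative on $P(x_n,r_n,R)$. Since $0$ is a local minimizer, that frame would be free, contrary to (14).

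So $\mu=\max_\Sigma s^2\omega(b')$ exists, and it is positive. Take a frame that attains the maximum, with limit $s$. Its shifts satisfy $-fx_n'/r_n\to s-f\xi$. Rescaling as in (11), we obtain (10) with

$$
p=0,\qquad c(\xi)=\max\{s-f\xi,0\}^2.
$$

Lemma 3.5 with $\delta=0$, together with (9), gives $(0,\eta)\in\Lambda_*$ with $\langle\eta,e\rangle\ge-\theta$. Let $\theta\to0$.

*Case 2: $f$ vanishes on $I_0$.* A simple shift now satisfies $fx_n'/r_n^2\to a+f(B[h,\xi]+y)$. By compactness of $\Lambda_*$ and rescaling, it is enough to consider a frame with unit value $e\notin FI$ and

$$
x_n/r_n\to h',\qquad fx_n/r_n^2\to a',
$$

and to prove (13) with $(a',e)$ in place of $(a,b)$. As in Case 1, we may assume (14).

Since $f|_{I_0}=0$ and $e\notin FI$, we can choose $\nu\in\mathbb R^k$ such that

$$
p:=f+F^*\nu\ \text{ vanishes on } I,\qquad a'+\langle\nu,e\rangle=-1 .
$$

Take $\delta>0$ with $\delta|h'|^2<1$. Consider frames with a value $b'\in\Omega$ for which

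$$
-(px_n+\delta|x_n|^2)/r_n^2\to s\in[0,\infty]. \tag{15}
$$

We claim that any such frame has $s<\infty$ and $x_n=O(r_n)$. Put $m_n=-px_n$. For large $n$ we have $\delta|x_n|^2\le m_n+r_n^2$, so it suffices to bound $m_n/r_n^2$ from above. Suppose that $m_n/r_n^2\to\infty$ along a subsequence. Since $p|_I=0$, the oscillation of $p$ on $P(x_n,r_n,R)$ is

$$
O(r_n|x_n|+r_n^2)=o(m_n).
$$

Thus $p<0$ on this box for large $n$. But $p=f$ on $\operatorname{Ker}F$, and $0$ is a local minimizer. So the subsequence is a free frame, contrary to (14). The claim is proved.

By the claim and diagonalization, the pairs $(b',s)$ in (15) form a compact set $\Sigma$. It contains $(e,1-\delta|h'|^2)$. Hence

$$
\mu:=\max_\Sigma s\,\omega(b')\ge1-\delta|h'|^2>0 .
$$

Take a frame that attains the maximum, with limit $s$, and pass to a subsequence with $x_n/r_n\to\bar h$. For a shift with data $(\xi,y)$, the quotient in (15) tends to $c(\xi)-py$, where

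$$
c(\xi)=s-pB[\bar h,\xi]-2\delta\langle\bar h,\xi\rangle-\delta|\xi|^2 .
$$

If the shift has value $b'\in\Gamma$, then $c(\xi)-py\le\mu\psi(b')$. This is trivial when the left side is negative, and follows by rescaling otherwise.

So Lemma 3.5 applies. Call the vector it provides $\eta'$, and put $\lambda=(1,\nu+\eta')$. Then $-\mathcal L_x(0,\lambda)\in N(0,C)$, and (3) holds for the form $q_\lambda+2\delta|\cdot|^2$. By (9),

$$
a'+\langle\nu+\eta',e\rangle\ge-1+\mu-\theta|\eta'|\ge-\delta|h'|^2-\theta|\eta'| .
$$

We have $|\lambda|\ge1$ and $|\eta'|\le(1+|\nu|)|\lambda|$, and $\nu$ does not depend on $\delta$ or $\theta$. Divide by $|\lambda|$ and let $\delta,\theta\to0$. By Lemma 3.1, any cluster point of $\lambda/|\lambda|$ is the required element of $\Lambda_*$.

**STAGE III.** *Assertion (4) holds when $\dim X<\infty$.*

We may assume that $x_0=0$ and $G(0)=0$. Intersecting $C$ with a small closed ball, we may also assume that $G$ is $C^1$ near $C$. Write $G'=G'(0)$ and $G''=G''(0)$, and extend $B$ to $X\times I$ as before. With $Q=\mathbb R_+^{1+k_1}\times\{0\}\subset\mathbb R^{1+k}$, define the closed set

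$$
\hat C=\{(x,G(x)+s,t): x\in C,\ s\in Q,\ t\in\mathbb R\}\subset X\times\mathbb R^{1+k}\times\mathbb R .
$$

Denote the coordinates by $(x,z,t)$, where $z=(z_0,\dots,z_k)$. Let $\hat f=z_0$. Let $\hat F=(z_1,\dots,z_k)$ if $k_I=k-1$, and $\hat F=(z_1,\dots,z_k,t)$ if $k_I=k$. In both cases $\hat F$ has $k_I+1$ components. The origin is a local minimizer of $\hat f$ on $\hat C\cap\operatorname{Ker}\hat F$.

For $\xi\in I$ put $\hat\xi=(\xi,G'\xi,0)$, and let $\hat I$ be the space of these vectors. Then $\hat F\hat I\ne\mathbb R^{k_I+1}$. Put

$$
\hat B[(x,z,t),\hat\xi]=\big(B[x,\xi],\ G'B[x,\xi]+G''[x,\xi],\ 0\big),
$$

$$
\hat h=(h,0,0),\qquad \hat w=(w,\ G'w+G''[h,h],\ 0).
$$

Since $h\in\mathcal K$, the vectors $s_n=-\varepsilon_nG'h$ lie in $Q$. Combining them with the points (1) shows that $\hat w\in O^2_{\hat C}(0,\hat h)$. Clearly $\hat f\hat h=0$ and $\hat F\hat h=0$.

The set $\hat C$ is the image of $C\times Q\times\mathbb R$ under a $C^1$ diffeomorphism. Its normals are therefore the vectors

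$$
(v+G'(x)^*\lambda,\ -\lambda,\ 0),\qquad v\in N(x,C),\quad-\lambda\in N(s,Q). \tag{16}
$$

Take sequences as in Definition 1.1 for $\hat C$, $\hat I$ and $\hat h$, and write the normals in the form (16). Then $v_n$ and $\lambda_n$ are bounded, and the first components of the points are $x_n=\varepsilon_n(h+u_n)+O(\varepsilon_n^2)\in C$. With $\zeta_n=\xi+\varepsilon_nB[h+u_n,\xi]$, the left side of (2) for the new data equals

$$
\langle v_n,\zeta_n\rangle+\big\langle\lambda_n,\ (G'(x_n)-G')\zeta_n-\varepsilon_nG''[h+u_n,\xi]\big\rangle .
$$

The first term is $o(\varepsilon_n)$ by hypothesis. The second is $o(\varepsilon_n)$ because $G'(\cdot)$ is differentiable at $0$. Thus $(\hat I,\hat B)$ is asymptotically invariant along $\hat h$.

Stage II now gives a multiplier for the new problem. By (16), its component corresponding to $t$, if present, is zero, and the remaining components form a vector $\lambda\in\Lambda$. Its quadratic form on $\hat I$ is

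$$
\langle\lambda,G'B[\xi,\xi]+G''[\xi,\xi]\rangle=q_\lambda(\xi).
$$

This form is nonnegative on a subspace of $\hat I\cap\operatorname{Ker}\hat F$ of codimension at most $k_I$ in $\hat I$. That is (3). Inequality (13) for the new problem is (4).

**STAGE IV.** Let $X$ be arbitrary. Consider the pairs $(J,M)$ such that:

* $J\subset I$ is finite-dimensional and $F'(x_0)J=F'(x_0)I$;
* $M\in\mathcal M$ contains $J$, $h$, $w$ and the points (1), and is large enough for Definition 1.1.

These pairs are directed by inclusion, and $k_J=k_I$ for each of them. Stage III gives unit multipliers $\lambda_{J,M}$ for the problems restricted to $M$. They satisfy (4), and their forms have index at most $k_I-\dim F'(x_0)I$ on $J\cap\operatorname{Ker}F'(x_0)$.

Let $\lambda$ be the limit of a subnet. It satisfies (4), and $\lambda\in\Lambda$ by the definition of $N(x_0,C)$. Every finite-dimensional subspace of $I\cap\operatorname{Ker}F'(x_0)$ eventually lies in $J$. So by Lemma 3.1 the index bound holds for $q_\lambda$ on $I\cap\operatorname{Ker}F'(x_0)$, and $\lambda\in\Lambda(x_0,I,B)$.

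As in [5], inequality (5) follows by a minimax argument. The set $\Lambda_a=\operatorname{conv}\Lambda(x_0,I,B)$ is convex and compact, and the set

$$
Z=\{G''(x_0)[h,h]+G'(x_0)w:w\in\mathcal T\}\subset\mathbb R^{1+k}
$$

is convex. For a bilinear function on a product of two such sets, the minimum-maximum interchange is valid by Sion's theorem [15]. Together with (4), this gives

$$
\max_{\lambda\in\Lambda_a}\inf_{z\in Z}\langle\lambda,z\rangle=\inf_{z\in Z}\max_{\lambda\in\Lambda_a}\langle\lambda,z\rangle\ge0,
$$

which is (5). ∎

## 4. Appendix

Here we prove the two geometric theorems. Both proofs use the expansion

$$
\gamma'(u)\xi=\xi+B_S[u,\xi]+o(|u|),\qquad u,\xi\in T. \tag{17}
$$

**Proof of Theorem 2.2.** (a) A vector $h\in T$ can be absorbed into $u_n$, so let $h=0$. If $x_n=x_0+\varepsilon_nu_n+O(\varepsilon_n^2)$, then $x_n-\gamma(\varepsilon_nu_n)=O(\varepsilon_n^2)$. Hence $\operatorname{dist}(x_n,S)=O(\varepsilon_n^2)$, and $\pi(x_n)=\gamma(u_n')$ with $u_n'=\varepsilon_nu_n+O(\varepsilon_n^2)$. By (6), $\langle v_n,\gamma'(u_n')\xi\rangle=o(\varepsilon_n)$. In view of (17), this is (2).

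(b) In $\mathbb R^m\times\mathbb R^m\times\mathbb R^2$, with coordinates $(u,u',y_1,y_2)$, take $x_0=0$ and

$$
C=\{y_1\ge-2|y_2|\},\qquad f=y_1,\qquad F=F_2=y_2,
$$

$$
S=\{y_1=|u|^2+|u'|^2,\ \ y_2=|u|^2-|u'|^2\}\subset C .
$$

The origin is a minimizer, and $T=\{y=0\}\subset\operatorname{Ker}F$.

Nonzero normals to $C$ occur only at boundary points, where $y_1\le0$. They are positive multiples of $(0,0,-1,\pm2)$. Let $x$ be a boundary point, and let $\pi(x)$ have first components $\bar u,\bar u'$. Comparing the coordinates $y_1$ gives $\operatorname{dist}(x,S)\ge|\bar u|^2+|\bar u'|^2$. On the other hand, unit tangent vectors to $S$ at $\pi(x)$ have $y$-components of size $O(|\bar u|+|\bar u'|)$. Thus $\Delta(x)=O(\operatorname{dist}(x,S)^{1/2})$.

The multipliers are $(1,\pm2)/\sqrt5$. Their forms are positive multiples of $3|u|^2-|u'|^2$ and $3|u'|^2-|u|^2$. Each has index $m$. ∎

For Theorem 2.3 we use three standard facts about definable sets [10]:

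* a definable set is a finite disjoint union of definable $C^2$ manifolds;
* taking the closure does not raise the dimension;
* the critical values of a definable $C^1$ mapping into a definable manifold form a set of smaller dimension than that manifold.

We also use the existence of Thom stratifications, proved by Ta Lê Loi [13, Theorem 2.2].

**Proposition A.** *Let $t$ be a continuous definable function on a definable set $W$. Then $W$ has a finite partition into connected definable $C^2$ manifolds, called strata, with the following properties.*

1. *On each stratum, $t$ is $C^2$ and has constant rank.*
2. *If points $p_n$ of a stratum $Z'$ converge to a point $p$ of another stratum $Z$, then every vector of $\operatorname{Ker}d(t|_Z)(p)$ is a limit of vectors of $\operatorname{Ker}d(t|_{Z'})(p_n)$.*

**Proof of Theorem 2.3.** Let $S\subset C$ be any definable $C^2$ manifold. We first show that property 2 of the theorem holds outside a definable subset of $S$ of smaller dimension.

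Apply Proposition A to the coordinate $t$ on

$$
W=\{(s,z,t)\in S\times X\times[0,\infty): s+tz\in C\}.
$$

On a stratum where $t$ has rank one it has no minimum, so it is positive. On a stratum where it has rank zero it is constant. Hence $S\times X\times\{0\}$ is a union of strata. Let $S_{\rm cr}$ be the union of the sets of critical values of the projections of these strata to $S$. Then $\dim S_{\rm cr}<\dim S$.

Fix $x_0\in S\setminus S_{\rm cr}$ and $h\in X$. We may assume that $h\notin T$ or $h=0$. Let $Z$ be the stratum through $(x_0,h,0)$. Its tangent space there projects onto $T$. So there is a linear mapping $\beta:T\to X$ such that $(\xi,\beta\xi,0)$ is tangent to $Z$ for all $\xi\in T$. If $h\notin T$, extend $B_S$ by setting $B[h,\xi]=\beta\xi$.

Take sequences as in Definition 1.1. It suffices to prove (2) along some subsequence of an arbitrary subsequence. After changing $x_n$ and $v_n$ by at most $\varepsilon_n^2$, we may assume that $v_n$ is a proximal normal at $x_n$. Put

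$$
t_n=\begin{cases}\varepsilon_n,&h\notin T,\\ \varepsilon_n^{3/2},&h=0,\end{cases}\qquad s_n=\gamma(\varepsilon_nu_n),\qquad z_n=\frac{x_n-s_n}{t_n}.
$$

The points $(s_n,z_n,t_n)$ belong to $W$ and tend to $(x_0,h,0)$. Along a subsequence they lie in one stratum $Z'\ne Z$.

Apply Proposition A to a basis of $T$. This gives linear mappings $\alpha_n:T\to T_{s_n}S$ and $\beta_n:T\to X$ such that $\alpha_n\xi\to\xi$, $\beta_n\xi\to\beta\xi$, and $(\alpha_n\xi,\beta_n\xi,0)$ is tangent to $Z'$ at $(s_n,z_n,t_n)$. Composing both with automorphisms of $T$ that tend to the identity, we arrange that $\alpha_n=\gamma'(\varepsilon_nu_n)$.

The mapping $(s,z,t)\mapsto s+tz$ sends $Z'$ into $C$. A proximal normal at $x_n$ annihilates the velocity of every $C^1$ curve in $C$ passing through $x_n$. Therefore

$$
\langle v_n,\ \gamma'(\varepsilon_nu_n)\xi+t_n\beta_n\xi\rangle=0 .
$$

By (17), this gives (2) for both choices of $t_n$.

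Now partition $C$ into definable $C^2$ manifolds, and remove from each the closure of its set $S_{\rm cr}$. The remaining relatively open pieces have property 2. The removed points form a definable set of smaller dimension. Partition that set and repeat, always taking normals to the original set $C$. The process ends after finitely many steps.

To obtain property 1 as well, let $I_1$ be the largest ILS, which is the sum of all of them. Then $C=C'+I_1$, where $C'=C\cap I_1^\perp$. Carry out the construction for $C'$ in $I_1^\perp$, and replace each piece $S'$ by $S'+I_1$. The normals to $C$ are those to $C'$ in $I_1^\perp$, and the second fundamental form of $S'+I_1$ depends only on the components in $I_1^\perp$. Hence (2) for $C$ follows from (2) for $C'$. ∎
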